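# The Exact Value of Offline Quality Data for In-Situ Process Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much offline quality measurements can speed up a control chart that sees only process signals. Signals have $d$ standardized features, quality records have $q$, their cross-covariance has bounded rank, and $N$ in-control pairs are available. We prove that the shortest window that detects every quality shift of small size $\varepsilon$, with error probabilities $\alpha$ and $\beta$, is asymptotically $(z_\alpha+z_\beta)\sqrt{2d}\,\Gamma(\nu)/\varepsilon^2$. Here $\nu=N/\sqrt{dq}$, and $\Gamma(\nu)$ equals $\sqrt{1-\nu^2}$ up to $\nu=1/\sqrt2$ and $1/(2\nu)$ afterwards. The formula holds for all $N=o(d\sqrt q)$ and any ratio $d/q$, under moment conditions that admit nonlinear features and non-normal data. The optimal chart sums over paths through the reference sample. Charts that monitor a fixed number of learned directions miss the optimal order, and adding a residual chart still loses a factor of at least two when $\nu\ge1$. When the nonzero canonical correlations are bounded below, the optimal window drops by a factor of order $\sqrt{\min(d,q)}$ at a sharp threshold in $N$.

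*Keywords:* In-situ process monitoring, Canonical correlation analysis, Minimax testing, U-statistics.

## 1 Introduction

In many manufacturing processes, signals are cheap and quality measurements are not. Emission spectra are recorded throughout a metal deposition, while porosity is revealed only by a later CT scan. Quality-oriented monitoring uses a reference sample of in-control signals and scans to design a chart that then runs on signals alone. The practical questions are how much faster such a chart can be than an unsupervised one, how many scans it needs, and how it should use them.

The established approach extracts a few latent variables by partial least squares (PLS) or canonical correlation analysis (CCA) and charts them together with a residual statistic (MacGregor and Kourti, 1995; Zhu et al., 2017). Song et al. (2025) propose a nonlinear alternative based on Deep CCA (Andrew et al., 2013). They match each new signal to a reference part, borrow that part's scan as a surrogate, and chart a correlation score. Their theory concerns the training objective. Its one separation result uses abnormal training samples and assumes that separating features exist. It does not say what can be detected from in-control pairs alone.

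Sharp results exist for neighboring problems. Without quality data, the optimal test of a high-dimensional mean is quadratic (Bai and Saranadasa, 1996; Ingster and Suslina, 2003; Chen and Qin, 2010). Bell and Kochman (2020) and Gerber and Polyanskiy (2022) find trade-offs between training and test sample sizes, but they train on samples from the alternative, which here would be defective production.

A second line of work asks when canonical directions can be estimated. Bao et al. (2019) analyze sample CCA. For whitened Gaussian views with one canonical correlation $\rho$ and $N\asymp d\asymp q$, Du et al. (2026) show that the recovery threshold is $N\rho^2=\sqrt{dq}$. Florescu and Perkins (2016) obtain the analogous threshold for bipartite block models. These results do not determine the monitoring limit. We show that the hardest processes lie *below* the recovery threshold and that the reference sample remains useful there.

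In summary, this paper finds the minimax window length with its exact constant, constructs a chart that attains it, and proves that the latent-variable approach does not. The chart extends the surrogate matching of Song et al. (2025) from one step to paths of several steps. Its ingredients are unbiased estimators of matrix powers, as in Kong and Valiant (2018), and self-avoiding walks, as in Massoulié (2014) and Hopkins and Steurer (2017). The lower bound adapts the variance-accounting idea of Janson (1995); see also Banerjee and Ma (2018). Section 2 formulates the problem and the chart. Section 3 states the theorems, Section 4 evaluates them, and Appendix A contains the proofs.

## 2 Methodology

### 2.1 Problem Formulation

Let $x\in\mathbb R^d$ and $y\in\mathbb R^q$ be fixed, possibly nonlinear, feature vectors of a signal and its quality record. Under the in-control law $P$, each has mean zero and identity covariance. The matrix $T=\mathbb E[yx^\top]$ is unknown and has rank at most a fixed number $p$. Its singular values are the canonical correlations, so $\|T\|\le1$.

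A chart observes a reference sample $\mathcal D=\{(x_s,y_s)\}_{s\le N}$, i.i.d. from $P$, and an independent window $x_1^*,\dots,x_n^*$, i.i.d. from a law $Q$ with mean $\mu$. In control, $Q$ is the $x$-marginal of $P$. The *quality shift* of a fault $Q$ is $T\mu$, the change in the best linear prediction of $y$. It is the actual change in $\mathbb Ey$ if the conditional mean of $y$ given the signal is $Tx$ before and after the fault. Put
$$k=\min(d,q),\qquad \nu=N/\sqrt{dq}.$$
All limits are taken as $k\to\infty$. Fix constants $B_0,B_1,\dots$ and a sequence $\eta\to0$ with $\eta\ge k^{-1/2}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Assumption 1 (Regular process).**

(a) For all $j\ge0$ and $f=a_0+a^\top x+b^\top y+y^\top Ax$,
$$\mathbb E\big[f^2(1+\|x\|^2/d+\|y\|^2/q)^j\big]\le B_j\big(a_0^2+\|a\|^2+\|b\|^2+\|A\|_F^2\big).$$

(b) Both $\mathbb E[\|x\|^2yy^\top]/d$ and $\mathbb E[\|y\|^2xx^\top]/q$ are within $\eta$ of the identity in operator norm.

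**Assumption 2 (Regular window).** $Q$ satisfies (a) with $y$ deleted, and $\|\mathbb E_Q[xx^\top]-I\|_*\le\eta d$.

We take the $B_j$ large enough to include all Gaussian processes of rank at most $p$ and all faults $\mathcal N(\mu,I)$ with $\|\mu\|\le1$. This is possible by Gaussian hypercontractivity and the identity $\mathbb E[\|x\|^2yy^\top]=dI+2TT^\top$.

The assumptions also cover laws far from normal. Trigonometric features, spherical harmonics and whitened indicators of equiprobable cells all have constant norm under their uniform base laws. For such features (b) is exact, and (a) holds whenever the joint density relative to the product of the marginals is bounded.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. The **minimax window** $n^*$ is the least $n$ for which some chart has

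- false-alarm probability at most $\alpha$ for every regular $P$, and
- miss probability at most $\beta$ for all regular $P,Q$ with $\|T\mu\|\ge\varepsilon$.

### 2.2 Path Statistics

A *path of order $m$* consists of two distinct window indices $i,i'$ and $2m$ distinct reference indices $s_1,\dots,s_{2m}$. Its kernel is
$$\langle x_i^*,x_{s_1}\rangle\langle y_{s_1},y_{s_2}\rangle\langle x_{s_2},x_{s_3}\rangle\cdots\langle y_{s_{2m-1}},y_{s_{2m}}\rangle\langle x_{s_{2m}},x_{i'}^*\rangle,$$
read as $\langle x_i^*,x_{i'}^*\rangle$ when $m=0$. Let $S_m$ be the average over all such paths. By independence, $\mathbb ES_m=\mu^\top(T^\top T)^m\mu$.

The statistic $S_0$ is the unsupervised quadratic statistic. The statistic $S_1$ gives each new signal the surrogate $N^{-1}\sum_s\langle x_i^*,x_s\rangle y_s$ and estimates the squared mean of the surrogates without bias. Longer paths alternate between matching signals and matching quality records. For $0<\kappa<1$ and a fixed integer $K$, define
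$$G_m=\frac{n\nu^m}{\sqrt{2d}}\,S_m,\qquad G=\frac{\sum_{m=0}^K\kappa^mG_m}{\big(\sum_{m=0}^K\kappa^{2m}\big)^{1/2}}.\tag{1}$$

### 2.3 Path-Based Online Quality Monitoring

Let $\bar x$ be the window mean. The chart uses a small $\gamma>0$, a limit $h$ slightly above $z_\alpha$, and a large limit $h_0$. Its first step, needed only when $\nu\to\infty$, separates off very strong canonical directions.

**Algorithm 1 (Path chart).**

1. Set aside three reference batches of size $\lfloor\gamma N\rfloor$, and let $\hat T_1,\hat T_2,\hat T_3$ be their averages of $yx^\top$.
   - If $q\le d$, let $\Pi$ project onto the top $p$ left singular vectors of $\hat T_1\hat T_2^\top$. Alarm if $\|\Pi\hat T_3\bar x\|>\gamma\varepsilon/2$. Replace $y$ by $(I-\Pi)y$.
   - If $d<q$, obtain $\Pi$ from $\hat T_1^\top\hat T_2$ instead. Alarm if $\|\Pi\bar x\|>\gamma\varepsilon/2$. Replace $x$ by $(I-\Pi)x$.
2. Compute $G$ from the window and the remaining pairs, with $\kappa=\min(\nu,1/\sqrt2)$ and with $N,d,q$ updated.
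3. Alarm if $G>h$, or if $G_0>h_0$ on the original window.

## 3 Theoretical Guarantees

Write
$$n_0=\frac{(z_\alpha+z_\beta)\sqrt{2d}}{\varepsilon^2},\qquad \Gamma(\nu)=\begin{cases}\sqrt{1-\nu^2},&\nu\le1/\sqrt2,\\[2pt] 1/(2\nu),&\nu\ge1/\sqrt2.\end{cases}$$

**Theorem 1 (Exact value of quality data).** *Suppose $(1+\nu)\varepsilon^2\to0$. If $N=o(d\sqrt q)$, then*
$$n^*=(1+o(1))\,\Gamma(\nu)\,n_0 .$$
*If $N\ge c\,d\sqrt q$ for a constant $c>0$, then $n^*\asymp\varepsilon^{-2}$. Both statements remain true if $P$ is restricted to rank-one Gaussian laws and $Q$ to their mean shifts.*

Taking $N=0$ identifies $n_0$ as the unsupervised window. Quality data have no first-order value while $N\ll\sqrt{dq}$. From $N=\sqrt{dq/2}$ onward, and as long as $N=o(d\sqrt q)$, scans and window length trade at the rate
$$n^*N\sim(z_\alpha+z_\beta)\,d\sqrt{q/2}\,/\varepsilon^2 .$$
Non-normality costs nothing within the regular class, even in the constant. The least favorable process has $\rho^2=\min\{1,1/(\sqrt2\nu)\}$, which is below the recovery threshold $1/\nu$. The next theorem describes what changes when weak correlations are ruled out.

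**Theorem 2 (Sharp threshold).** *Restrict $P$ to have all nonzero canonical correlations in a fixed interval $[\rho_-,\rho_+]\subset(0,1)$. Suppose $\varepsilon\to0$ and $\nu\to\nu_\infty\in(0,\infty)$.*

*(a) If $\nu_\infty\rho_-^2<1$, then*
$$n^*/n_0\to\max_{\rho_-^2\le r\le\rho_+^2}r\sqrt{(1-\nu_\infty^2r^2)_+}.$$

*(b) If $\nu_\infty\rho_-^2>1$, then $n^*\asymp(1+d/N)/\varepsilon^2\asymp n_0/\sqrt k$.*

The proof of (b) also gives weak recovery of the canonical directions of the smaller view throughout the range $N\rho^2>\sqrt{dq}$. It needs neither normality nor proportional dimensions.

We now compare with the established approach. Let $F$ be an orthogonal projector of fixed rank on $\mathbb R^d$, computed from $\mathcal D$ in any way. A *feature chart* uses the window only through $Fx_1^*,\dots,Fx_n^*$. A *feature-plus-residual chart* may use the whole window, but its decision is unchanged by a common rotation of the residuals $(I-F)x_i^*$ within $\ker F$. This class includes every combination of the $T^2$ statistic of PLS or CCA scores with the squared norms of the whitened residuals or of their mean.

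**Theorem 3 (Cost of extracting features first).** *Suppose $(1+\nu)\varepsilon^2\to0$ and $N=o(d\sqrt q)$, and impose the error requirements that define $n^*$.*

*(a) Feature charts need $n/n^*\to\infty$.*

*(b) Feature-plus-residual charts need $n\ge(1-o(1))\min(1,1/\nu)\,n_0$.*

In the worst case, then, the usual pair of charts gains nothing from quality data when $\nu\le1$. It needs at least twice the optimal window when $\nu\ge1$.

**Remark.** A correlation score does not avoid this loss. Take a Gaussian process, linear features, and ideal surrogates drawn from the true law of $y$ given $x_i^*$. A mean shift translates all pairs by $(\mu,T\mu)$. Centered sample canonical correlations are translation invariant, so a chart based on them has power equal to its false-alarm rate.

## 4 Numerical Illustration

The table lists window lengths as fractions of $n_0$. The entries are evaluations of the limits above; no simulation was run.

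| $\nu=N/\sqrt{dq}$ | 0 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|
| Feature-plus-residual charts (lower bound) | 1 | 1 | 1 | 0.5 | 0.1 |
| Path chart (optimal) | 1 | 0.866 | 0.5 | 0.25 | 0.05 |

Short paths give most of the gain. For $\nu\ge1/\sqrt2$, the computation in Lemma A.3 bounds the ratio of the path chart's window to $n^*$ by
$$4\sqrt{1-2^{-K-1}}\Big/\inf_{w>0}\sum_{m=0}^Kw^{m-1}.$$
This is below $1.25$ for $K=2$ and below $1.08$ for $K=3$.

## 5 Conclusion

In the minimax sense, the value of offline quality data is a single explicit function of $N/\sqrt{dq}$. It is attained by repeated matching through the reference sample, and it is lost in part when that sample is first reduced to a few directions.

The results have limits. The standardization of each view is treated as known, the rank is bounded, observations are independent, and shifts are small. Alarms on faults that do not affect quality are not penalized. Direct evaluation of the path chart takes polynomial time for fixed $K$, while the construction for Theorem 2(b) uses paths of logarithmic length. The exact constant under estimated whitening remains open.

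## Appendix A. Proofs of Theoretical Results

Constants $C$, and those implied by $\lesssim$, depend only on fixed parameters. We prove uniform statements along arbitrary sequences of laws, passing to subsequences when convenient. The letter $\xi$ denotes a standard normal variable.

### A.1 Joint Normality of the Path Statistics

A *network* is a loop-free multigraph with a tensor at each node. The tensor has one index, or *leg*, for each incident edge. The value of the network is the product of the tensors summed over all edge indices.

Order the nodes. Regard each tensor as a linear map from its legs toward earlier nodes (inputs) to its other legs (outputs). The value is a composition of these maps tensored with identities. Hence, as in Mingo and Speicher (2012),
$$|\text{value}|\le\text{the product of the operator norms of these maps}.\tag{2}$$

In $\mathbb E[x^{\otimes j}\otimes y^{\otimes j}]$, the $x$-legs form one *port* and the $y$-legs another. A port is *crossed* if it contains both an input and an output.

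**Lemma A.1.** *With $g$ crossed ports, this tensor has operator norm at most $C(dq)^{(j-1)/2}k^{-g/2}$. For $\mathbb E_Q[x^{\otimes j}]$ the bound is $Cd^{(j-1)/2}k^{-g/2}$.*

*Proof.* Let $X=x^{\otimes a}\otimes y^{\otimes b}$. In a linear form of $X$, keep one factor $x$ and one factor $y$, when present, and apply Cauchy–Schwarz over the remaining indices. Assumption 1(a) then gives
$$\|\mathbb EXX^\top\|\le Cd^{(a-1)_+}q^{(b-1)_+}.$$
Apply this to the inputs $X$ and the outputs $X'$, and use $\|\mathbb EX'X^\top\|^2\le\|\mathbb EXX^\top\|\,\|\mathbb EX'X'^\top\|$. The proof for $Q$ is the same. ∎

**Lemma A.2.** *Let the reference law satisfy Assumption 1(a) and (b) for some fixed constants and some $\eta\to0$; exact standardization is not required. Let $Q$ be regular. Suppose*
$$n/\sqrt d\to\infty,\qquad n\|\mu\|^2=O(\sqrt d),\qquad \liminf\nu>0,\qquad \nu\|T\|_F^2\le k^{o(1)}.$$
*Then $(G_m-\mathbb EG_m)_{m\le K}$ converges to $\mathcal N(0,I_{K+1})$ in distribution and in all moments. For $K=0$ the last two conditions are unnecessary.*

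*Proof.* Expand a joint cumulant of order $r\ge2$ as a sum over $r$-tuples of paths. Group the tuples by their *pattern*, which records the positions that hold the same sample. There are finitely many patterns. By independence, only *connected* patterns contribute, meaning those whose paths cannot be divided into two groups with no common sample.

*Weights.* The weight of a pattern is the number of its tuples, times the normalizing constants, times the expected product of the kernels. This expectation is a network with one node per sample. It has no loops, because the samples within a path are distinct.

Up to a bounded factor, the normalization assigns $(n\sqrt d)^{-1/2}$ to each use of a window sample and $\sqrt\nu/N$ to each use of a reference sample. Each distinct sample also contributes a count $n$ or $N$. By (2) and Lemma A.1, the weight is bounded in absolute value by a product of the following factors.

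| Sample | Used once | Used $j\ge2$ times |
|---|---|---|
| Window | $\Vert\mu\Vert(n/\sqrt d)^{1/2}=O(1)$ | $C(\sqrt d/n)^{j/2-1}$ |
| Reference | $\sqrt\nu\,\Vert T\Vert_F\le k^{o(1)}$ | $C\nu^{1-j/2}$ |

So every pattern has weight at most $k^{o(1)}$, and each crossed port gains a further factor $k^{-1/2}$.

*Reduction to moments.* In the moment formula for a cumulant, a nontrivial partition of the paths gives its blocks independent samples. For a connected pattern this yields the network of a pattern with more samples, while the number of tuples stays the same. Such a term is at most $k^{o(1)}/\min(n,N)\to0$. It therefore suffices to sum the weights of the connected patterns.

*Forks.* Call a port a *fork* if two of its legs lead to different samples. Placing its node between those two samples crosses it. Patterns with a fork thus have weight at most $k^{-1/2+o(1)}$.

In a pattern with no fork, two paths that share a sample also share its neighbors, so they coincide up to reversal. A connected pattern without forks consists of $r$ copies of one path. Its two window samples make its weight $O((\sqrt d/n)^{r-2})$. Hence all cumulants of order at least three vanish in the limit, as do the covariances between different orders $m$.

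*Variance.* Let $\Sigma_Q=\mathbb E_Q[xx^\top]$ and $m\ge1$. Integrate the squared kernel from one end. The first window sample gives $x_{s_1}^\top\Sigma_Qx_{s_1}$. Assumptions 1 and 2 give
$$\mathbb E[(x^\top\Sigma_Qx)\,yy^\top]=d\,(I+o(1))$$
in operator norm, since $\Sigma_Q-I$ contributes at most $B_0\|\Sigma_Q-I\|_*$. By Assumption 1(b), the later reference samples contribute $q(1+o(1))$ and $d(1+o(1))$ alternately. The last window sample contributes $\operatorname{tr}\Sigma_Q\sim d$.

The second moment of the kernel is thus $(1+o(1))d^{m+1}q^m$. This also holds for $m=0$, because $\|\Sigma_Q\|_F^2\sim d$. Counting both orientations,
$$\operatorname{Var}G_m=2\cdot\frac{n^2\nu^{2m}}{2d}\cdot\frac{d^{m+1}q^m}{n^2N^{2m}}+o(1)=1+o(1).\qquad∎$$

Large signal shifts need no limit theorem. The variance formula for a U-statistic of order two gives $\operatorname{Var}S_0\lesssim\|\mu\|^2/n+d/n^2$. Therefore
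$$n\|\mu\|^2/\sqrt d\to\infty\quad\Longrightarrow\quad G_0\to\infty\text{ in probability}.\tag{3}$$

We also use a bound for linear statistics. Let $M$ be a fixed matrix, and let $\hat T$ come from a batch of size proportional to $N$. Write $M\hat T\bar x-MT\mu=MT(\bar x-\mu)+M(\hat T-T)\bar x$. The assumptions give
$$\mathbb E\|M\hat T\bar x-MT\mu\|^2\lesssim\frac{\|MT\|_F^2}{n}+\frac{\|M\|_F^2}{N}\Big(\|\mu\|^2+\frac dn\Big).\tag{4}$$

### A.2 Proof of Theorem 1: Upper Bound

The first lemma shows that one choice of weights serves all spectra.

**Lemma A.3.** *Let the nonzero squared canonical correlations lie in $[r_-,r_+]$, where $\nu r_-<1$. Let $r_*$ be the point of this interval nearest to $1/(\sqrt2\nu)$. Put $\kappa=\nu r_*$, $b=\kappa^2(1-\kappa^2)$ and*
$$\Gamma_*=r_*\sqrt{1-\kappa^2}=\max_{r_-\le r\le r_+}r\sqrt{(1-\nu^2r^2)_+}.$$
*Then $\mathbb EG\ge\{1-(1-b)^K\}\,n\|T\mu\|^2/(\sqrt{2d}\,\Gamma_*)$.*

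*Proof.* Let $w=\kappa\nu r$ with $r\in[r_-,r_+]$. Among these values of $w$, the one nearest to $1/2$ is $\kappa^2$. Hence $w(1-w)\le b$. We claim that
$$\sum_{m=0}^Kw^m\ge\{1-(1-b)^K\}\,w/b .$$
For $w\le1-b$, sum the geometric series and use $1/(1-w)\ge w/b$. For $w>1-b$, the left side is at least $w\sum_{m<K}(1-b)^m$.

Now expand $\mu$ in eigenvectors of $T^\top T$. The kernel of $T$ contributes a nonnegative term to $\mathbb EG$, and the denominator in (1) is at most $(1-\kappa^2)^{-1/2}$. The result follows from $\kappa\nu\sqrt{1-\kappa^2}/b=1/\Gamma_*$. ∎

The second lemma justifies Step 1 of the algorithm.

**Lemma A.4.** *Let $\nu\to\infty$. Put $T'=(I-\Pi)T$ if $q\le d$ and $T'=T(I-\Pi)$ otherwise. For every $c>0$, $\mathbb P(\nu\|T'\|^2>9k^c)\to0$.*

*Proof.* By symmetry assume $q\le d$. We use the noncommutative Rosenthal inequality (Junge and Xu, 2003). For independent centered random matrices, an integer $r\ge1$ and the Schatten norm $\|\cdot\|_{2r}$,
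$$\mathbb E\Big\|\sum X_i\Big\|_{2r}^{2r}\le C_r\Big\{\operatorname{tr}\Big(\sum\mathbb EX_iX_i^\top\Big)^r+\operatorname{tr}\Big(\sum\mathbb EX_i^\top X_i\Big)^r+\sum\mathbb E\|X_i\|_{2r}^{2r}\Big\}.$$
Let $E_i=\hat T_i-T$. Assumption 1 and $q\le\min(d,N)$ give, for any fixed $w$,
$$\mathbb E\|E_2\|_{2r}^{2r}\lesssim q(d/N)^r,\qquad \mathbb E\|E_2w\|^{2r}\lesssim\{(q/N)^r+N^{1-2r}q^rd^{r-1}\}\|w\|^{2r}.$$
Hölder's inequality then gives $\mathbb E\|E_2\|_F^{2r}\lesssim(dq/N)^r$. Apply the Rosenthal inequality once more, conditionally on $E_2$:
$$\mathbb E\|E_1E_2^\top\|_{2r}^{2r}\lesssim\frac{q\,\mathbb E\|E_2\|_F^{2r}}{N^r}+\frac{q^r\,\mathbb E\|E_2\|_{2r}^{2r}}{N^r}+\frac{\mathbb E[\|y\|^{2r}\|E_2x\|^{2r}]}{N^{2r-1}}.$$
The first two terms are $O(q\nu^{-2r})$. The third is $O(q\nu^{-2r}\{(q/N)^{r-1}+\nu^{2-2r}\})$, which is no larger in order.

Let $U$ have $p$ orthonormal columns with $T=TUU^\top$. Then $\mathbb E\|E_iU\|_F^2\lesssim q/N\le1/\nu$. Put $\lambda=k^c/\nu$ and take $r>1/(2c)$. With probability tending to one, $\|E_1E_2^\top\|\le\lambda$ and $\|E_iU\|^2\le\lambda$ for $i=1,2$.

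On this event, $\hat T_1\hat T_2^\top=\hat T_1UU^\top\hat T_2^\top+E_1(I-UU^\top)E_2^\top$ is within $2\lambda$ of a matrix of rank at most $p$. So every unit vector $w$ with $\Pi w=0$ satisfies
$$2\lambda\ge w^\top\hat T_1\hat T_2^\top w\ge\|T^\top w\|^2-2\sqrt\lambda\,\|T^\top w\|-\lambda .$$
This gives $\|T^\top w\|\le3\sqrt\lambda$. ∎

*Proof of the upper bound for $N=o(d\sqrt q)$.* Fix $\delta>0$ and let $n=\lceil(1+\delta)\Gamma(\nu)n_0\rceil$. The condition $(1+\nu)\varepsilon^2\to0$ gives $n/\sqrt d\to\infty$. The rule $G_0>h_0$ has limiting false-alarm probability $1-\Phi(h_0)$. By (3), it lets us assume $n\|\mu\|^2=O(\sqrt d)$. There are three cases.

*Case $\nu\to0$.* Use $K=0$. Since $\|\mu\|\ge\|T\mu\|\ge\varepsilon$, we have $\mathbb EG_0\ge(1+\delta+o(1))(z_\alpha+z_\beta)$, and Lemma A.2 applies.

*Case $\nu\to\nu_\infty\in(0,\infty)$.* Omit Step 1. Lemma A.3 on $[0,1]$ has $\Gamma_*=\Gamma(\nu)$. For large $K$ it gives $\mathbb EG\ge(1+\delta/2)(z_\alpha+z_\beta)$ under every fault, while $\mathbb EG=0$ in control. By Lemma A.2, taking $h$ slightly above $z_\alpha$ and $h_0$ large makes the limiting errors strictly smaller than $\alpha$ and $\beta$.

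*Case $\nu\to\infty$.* Here $n\varepsilon^2\asymp d\sqrt q/N\gg1+d/N$. The vector monitored in Step 1 estimates $\Pi T\mu$ or $\Pi\mu$ with error $o_P(\varepsilon)$. For $q\le d$ this is (4) with $M=\Pi$, and for $d<q$ the squared error is $O_P(1/n)$.

Step 1 therefore has vanishing false-alarm probability, and it detects the fault if the estimated vector has norm above $\gamma\varepsilon$. Otherwise the projected problem has quality shift at least $(1-\gamma)\varepsilon$.

Condition on $\Pi$. Removing $p$ directions preserves Assumptions 1 and 2, with changed constants and with $\eta$ replaced by $O(\eta+1/k)$. By Lemma A.4, $\nu\|T'\|_F^2\le k^{o(1)}$ with probability tending to one. Lemmas A.2 and A.3 now apply to the remaining pairs, with $\nu$ multiplied by $1-3\gamma+o(1)$. For small $\gamma$ we conclude as in the second case. ∎

### A.3 Proof of Theorem 1: Lower Bound

Draw $u$ and $v$ independently and uniformly from the unit spheres of $\mathbb R^d$ and $\mathbb R^q$. Let $P$ be Gaussian with $T=\rho vu^\top$, and let the fault be $\mathcal N(\theta u,I)$ with $\theta=\varepsilon/\rho$. Suppose $\limsup\rho<1$ and
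$$\theta\to0,\qquad\nu\rho^2\to\kappa\in(0,1),\qquad n\theta^2/\sqrt d\to\tau\in(0,\infty).\tag{5}$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the in-control and faulty laws of all the data, averaged over $(u,v)$. Let $L_0$ and $L_1$ be their densities relative to the law $\mathbb P_\circ$ under which all coordinates are independent standard normal. Put
$$\sigma^2=\frac{\tau^2}{2(1-\kappa^2)}.$$
The next lemma says that the path statistic carries all the information for distinguishing $\mathbb P_1$ from $\mathbb P_0$.

**Lemma A.5.** *For every $\gamma>0$ there are $K$ and $A$ such that, with $\psi(z)=\min\{A,e^{\sigma z-\sigma^2/2}\}$ and $G$ as in (1),*
$$\limsup\mathbb E_\circ\{L_1-L_0\psi(G)\}^2\le\gamma^2 .$$

*Proof.* Let $(u',v')$ be an independent copy of $(u,v)$, and put $s=\langle u,u'\rangle$ and $t=\langle v,v'\rangle$. Write the two covariance matrices of $(x,y)$ as $\Sigma=I+\Delta$ and $\Sigma'=I+\Delta'$. Then
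$$\Sigma^{-1}+\Sigma'^{-1}-I=\Sigma^{-1}(I-\Delta\Delta')\Sigma'^{-1},\qquad\Delta\Delta'=\rho^2\operatorname{diag}(t\,uu'^\top,\ s\,vv'^\top).$$
The first matrix is positive definite because $\Sigma,\Sigma'\prec2I$. So the product of the two reference likelihood ratios equals $(1-\rho^2st)^{-N}$ times the likelihood ratio of $N$ centered Gaussian pairs with covariance
$$\tilde\Sigma=\Sigma'(I-\Delta\Delta')^{-1}\Sigma=I+\Delta+\Delta'+O\big(\rho^2(|s|+|t|)\big).$$
The matrix $\tilde\Sigma-I$ has rank at most four.

Write $\tilde{\mathbb E}_\mu$ for expectation with this reference law and window law $\mathcal N(\mu,I)$. Expanding the square,
$$\mathbb E_\circ\{L_1-L_0\psi(G)\}^2=\mathbb E_{s,t}\Big[(1-\rho^2st)^{-N}\big\{e^{n\theta^2s}-2\tilde{\mathbb E}_{\theta u}\psi(G)+\tilde{\mathbb E}_0\psi(G)^2\big\}\Big].\tag{6}$$
By rotation invariance, the inner expectations depend on the four vectors only through $s$ and $t$.

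*Pointwise limit.* Fix $\xi_1=\sqrt d\,s$ and $\xi_2=\sqrt q\,t$. The law $\mathcal N(0,\tilde\Sigma)$ satisfies the hypotheses of Lemma A.2. Its cross-covariance is $\tilde T=\rho(vu^\top+v'u'^\top+o(1))$, so $u^\top(\nu\tilde T^\top\tilde T)^mu\to\kappa^m$. Hence $G\Rightarrow\xi$ under $\tilde{\mathbb E}_0$ and $G\Rightarrow\xi+\sigma_K$ under $\tilde{\mathbb E}_{\theta u}$, where $\sigma_K^2=\frac{\tau^2}2\sum_{m\le K}\kappa^{2m}$. Also $(1-\rho^2st)^{-N}\to e^{\kappa\xi_1\xi_2}$.

*Domination.* Let $a=-(d-3)\log(1-s^2)$ and $a'=-(q-3)\log(1-t^2)$. The density of $(\xi_1,\xi_2)$ converges to the standard normal density and is at most $Ce^{-(a+a')/2}$. Convexity, followed by Cauchy–Schwarz on the logarithmic series, gives
$$-N\log(1-\rho^2st)\le-N\rho^2\log(1-|st|)\le\frac{N\rho^2\sqrt{aa'}}{\sqrt{(d-3)(q-3)}}\le\kappa'\,\frac{a+a'}2$$
for some $\kappa'<1$ and all large $k$. Since $a\ge\xi_1^2/2$ and $a'\ge\xi_2^2/2$, dominated convergence applies to (6).

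For independent standard normals, $\mathbb Ee^{\kappa\xi_1\xi_2+\tau\xi_1}=(1-\kappa^2)^{-1/2}e^{\sigma^2}$. So (6) tends to
$$(1-\kappa^2)^{-1/2}\{e^{\sigma^2}-2\mathbb E\psi(\xi+\sigma_K)+\mathbb E\psi(\xi)^2\}.$$
As $A\to\infty$, the expression in braces tends to $2e^{\sigma^2}-2e^{\sigma\sigma_K}$. This vanishes as $K\to\infty$. ∎

*Proof of the lower bound.* Let $\varphi$ be a chart with $\mathbb E_0\varphi\le\alpha$, and put $\lambda=e^{\sigma z_\alpha-\sigma^2/2}$. By Lemma A.5,
$$\mathbb E_1\varphi\le\mathbb E_0[\varphi\psi(G)]+\gamma+o(1)\le\lambda\alpha+\mathbb E_0(\psi(G)-\lambda)_++\gamma+o(1).\tag{7}$$
Under $\mathbb P_0$, $G\Rightarrow\xi$ by Lemma A.2. Moreover $\lambda\alpha+\mathbb E(e^{\sigma\xi-\sigma^2/2}-\lambda)_+=\Phi(\sigma-z_\alpha)$. Thus $\limsup\mathbb E_1\varphi\le\Phi(\sigma-z_\alpha)$, and power $1-\beta$ requires $\sigma\ge z_\alpha+z_\beta$. A chart can ignore window samples, so
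$$n^*\ge(1-o(1))\,\rho^2\sqrt{1-\kappa^2}\;n_0.\tag{8}$$

If $\nu\to\nu_\infty\in(0,\infty]$, take $\rho^2=(1-\delta)\min\{1,1/(\sqrt2\nu)\}$. Then $\theta^2\asymp(1+\nu)\varepsilon^2\to0$, and letting $\delta\downarrow0$ in (8) gives the factor $\Gamma(\nu)$. The case $\nu\to0$ follows because $n^*$ is nonincreasing in $N$.

Finally let $N\ge c\,d\sqrt q$. Testing $\mathcal N(0,I)$ against one known shift of length $2\varepsilon$, with $\rho=1/2$, shows $n^*\gtrsim\varepsilon^{-2}$. Conversely, let $\omega\to\infty$ with $\omega\le\sqrt d$, and use only $\lceil d\sqrt q/\omega\rceil$ reference pairs. The first part gives $n^*\varepsilon^2=O(\omega)$. As $\omega$ may diverge arbitrarily slowly, $n^*\varepsilon^2=O(1)$.

All the lower bounds used rank-one Gaussian processes and mean shifts, which proves the last assertion of the theorem. ∎

### A.4 Proof of Theorem 2

Part (a) follows from the preceding arguments. For the upper bound, apply Lemma A.3 on $[\rho_-^2,\rho_+^2]$. For the lower bound, apply (8) with $\rho^2=r_*$. Part (b) needs the following lemma.

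**Lemma A.6.** *Under the hypotheses of Theorem 2(b), let the number of reference pairs be Poisson with mean $N$. Let $\Pi_0$ project onto the canonical directions with nonzero correlation in the smaller view. There is a $k\times k$ matrix $V$, computed from the pairs, such that $\mathbb E\|V\|_F^2=O(1)$ and $\|\Pi_0V\Pi_0-\Pi_0\|\to0$ in probability.*

*Proof. Step 1: a polynomial filter.* Embed the two views orthogonally in $\mathbb R^{d+q}$. Put $Z_s=x_sy_s^\top+y_sx_s^\top$ and $H=\sqrt\nu\,\mathbb EZ_s$. For some $\delta>0$, the at most $2p$ nonzero eigenvalues of $H$ lie in $\pm[1+4\delta,C]$. Let $\Omega_1$ be the closed complex $\delta$-neighborhood of this set, and let $\Omega_0=\{|z|\le1+\delta\}$.

A function holomorphic near a compact set with connected complement can be approximated there by polynomials with error geometric in the degree (Walsh, 1935). So there is a real polynomial $a(z)=\sum_la_lz^l$ of degree $\ell_0=O(\log k)$ with $|a|\le1/k$ on $\Omega_0$ and $|a-1|\le1/k$ on $\Omega_1$. Define
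$$U=\sum_la_l(\sqrt\nu/N)^l\sum_{s_1,\dots,s_l\text{ distinct}}Z_{s_1}\cdots Z_{s_l},$$
and let $V$ be the diagonal block of $U$ in the smaller view. The $l$th factorial moment of the sample size is $N^l$. Hence $\mathbb EU=a(H)$ and $\|\mathbb EV-\Pi_0\|\le1/k$.

It remains to prove that $\mathbb E\|V-\mathbb EV\|_F^2=O(1)$, and that $\operatorname{Var}(b^\top Vb')\to0$ uniformly over unit vectors $b,b'$.

*Step 2: expansion.* Let $R=(z-H)^{-1}$ and
$$\Psi(s_1,\dots,s_\ell)=\frac1{2\pi i}\oint_{\partial\Omega_0\cup\partial\Omega_1}a(z)\,RZ_{s_1}R\cdots Z_{s_\ell}R\,dz .$$
Expanding $R$ at infinity shows that $\Psi$ is the sum of $a_lH^{i_0}Z_{s_1}H^{i_1}\cdots Z_{s_\ell}H^{i_\ell}$ over all $l$ and all $i_0+\dots+i_\ell=l-\ell$.

Now group the terms of two copies of $U$ by their $\ell$ shared samples. Each unshared sample integrates to $H$. Each shared sample carries the factor $N(\sqrt\nu/N)^2=(dq)^{-1/2}$. For orthogonal projectors $J,J'$ this gives
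$$\mathbb E\|J(U-\mathbb EU)J'\|_F^2=\sum_{\ell=1}^{\ell_0}(dq)^{-\ell/2}\sum_{\pi}\mathbb E\big\langle J\Psi(1,\dots,\ell)J',\,J\Psi(\pi_1,\dots,\pi_\ell)J'\big\rangle,\tag{9}$$
where $\pi$ ranges over permutations.

Write $R=z^{-1}I+\sum_jc_j(z)e_je_j^\top$. Here the $e_j$ are unit eigenvectors for the nonzero eigenvalues of $H$, and the $c_j$ are bounded on the contour. Expand every $R$ and every $Z_s$ in (9). Each $R$ becomes either a *plain link* $I$ or a *cut link* $e_je_j^\top$, and we treat a cut link as two separate vector nodes. Every term is then a scalar contour integral times a network made of two words.

First let $J=J'$ project onto the smaller view. They are two *terminal* nodes, each with one port. Every port, of a sample or a terminal, has two legs, one from each word. Call a port *straight* if both legs are plain links to the same port, and a *fork* otherwise. Let $f$ be the number of forks.

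*Step 3: counting.* A *run* is a maximal chain of samples joined through straight ports. It is contiguous in both words. Each of its two end ports is a fork or is joined straight to a terminal. So there are at most $f/2+1$ runs, and there are at most $f$ cut links.

A plain link between different views gives zero. Hence the orientation of one $Z_s$ determines the others in its run. A nonzero network is specified by the boundaries of the runs, their orientations in each word, their order in the second word, and the types of the links outside runs. There are at most $(C\ell)^{C(f+1)}$ networks with given $\ell$ and $f$.

*Step 4: the size of one term.* Divide each run of two or more samples into two consecutive pieces, and treat a one-sample run as a single piece. Contract each piece to one node. Its tensor is $\mathbb E[\omega\,\zeta^{\otimes2}\otimes\zeta'^{\otimes2}]$. Here $\zeta,\zeta'$ are its outward feature vectors, and $\omega\ge0$ is the product of the squared inner products along its internal double edges.

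Bound this tensor as in Lemma A.1, with Cauchy–Schwarz weighted by $\omega$, integrating the samples in order. The first and last samples are handled by Assumption 1(a) and cost a constant. At each intermediate sample, Assumption 1(b) gives
$$\mathbb E[\|x\|^2\langle y,w\rangle^2]\le(1+\eta)d\|w\|^2\quad\text{or}\quad\mathbb E[\|y\|^2\langle x,w\rangle^2]\le(1+\eta)q\|w\|^2 .$$
Each internal double edge thus costs its dimension, and each uncrossed end port costs the square root of its dimension. A piece with $\ell'$ samples has norm at most $C(1+\eta)^{\ell'}(dq)^{\ell'/2}$, with a gain $k^{-1/2}$ for each crossed end port. A terminal has norm $\sqrt k$, or $1$ if it is crossed.

On the contour $|z|\ge1+\delta$, so the scalar integrals are at most $C^{f+1}(1+\delta)^{-2\ell}$. If some ordering of the nodes crosses $g$ forks, then by (2) the term in (9) is, for large $k$, at most
$$C^{f+1}(1+\delta)^{-\ell}\,k^{1-g/2}.\tag{10}$$

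*Step 5: choosing the order.* The two legs of a fork lead to two distinct nodes, both different from its own. Indeed, a word never returns to a run, a piece of a divided run has at most one fork, and the two ports of a single sample belong to different views. A uniformly random order therefore crosses each fork with probability $1/3$. There are two cases.

- *Some link is cut.* Its two vectors are attached to two distinct forks. Choose an order that crosses at least a third of the other forks. Then move each of the two vectors to the beginning or the end, so that its fork is crossed. This gives $g\ge2+(f-2)/3$.
- *No link is cut.* Then $g\ge f/3$ is attainable. Both scalar integrands have a pole only at zero, so only $\partial\Omega_0$ contributes. There $|a|\le1/k$, which improves (10) by a factor $k^{-2}$.

In both cases the term is at most $C^{f+1}(1+\delta)^{-\ell}k^{-(f-2)_+/6}$. Since $\ell_0=O(\log k)$,
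$$\mathbb E\|V-\mathbb EV\|_F^2\le\sum_{\ell\le\ell_0}(1+\delta)^{-\ell}\sum_{f\ge0}(C\ell)^{C(f+1)}k^{-(f-2)_+/6}\lesssim\sum_{\ell\ge1}(1+\delta)^{-\ell}\ell^{3C}<\infty .$$

Next take $J=bb^\top$ and $J'=b'b'^\top$. The terminals become four unit vectors, so the factor $k$ in (10) disappears. Only samples now have ports, and $f\ge1$ because the first port of a word is attached to a vector. With $g\ge f/3$,
$$\operatorname{Var}(b^\top Vb')\le\ell_0\sum_{f\ge1}(C\ell_0)^{C(f+1)}k^{-f/6}\to0 .$$
As $\Pi_0$ has rank at most $p$, the lemma follows. ∎

*Upper bound in (b).* Choose $\gamma$ with $(1-3\gamma)\nu_\infty\rho_-^2>1$. Reserve two batches of size $\lfloor\gamma N\rfloor$, with averages $\hat T_1$ and $\hat T_2$. Apply Lemma A.6 to a Poisson number of the other pairs, with mean $(1-3\gamma)N$. Enough pairs are available with probability tending to one.

Let $M=V$ if $q\le d$, and $M=V\hat T_1^\top$ otherwise. We claim that
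$$\|MT\|_F^2+\frac dN\|M\|_F^2=O_P(1+d/N),\qquad\|MT\mu\|\ge(\rho_--o_P(1))\|T\mu\|.\tag{11}$$
For $q\le d$ this follows from the lemma, since $T\mu$ lies in the range of $\Pi_0$.

For $d<q$, Assumption 1 gives $\|M\|_F^2=O_P(1+q/N)$, and $dq/N^2=O(1)$. It also gives $\|V(\hat T_1-T)^\top w\|=O_P(\|w\|/\sqrt N)$ for fixed $w$. Apply this to $T\mu$ and to the left singular vectors of $T$. The vector $T^\top T\mu$ lies in the range of $\Pi_0$ and has norm at least $\rho_-\|T\mu\|$, so (11) follows.

Alarm if $\|\bar x\|^2>C_1d/n$ or $\|M\hat T_2\bar x\|^2>C_1(1+d/N)/n$. By (4), (11) and Markov's inequality, a large $C_1$ gives level $\alpha$. For large $C_2$, the first rule detects every fault with $\|\mu\|^2>C_2d/n$ with probability at least $1-\beta$. For the other faults, (4) and (11) show that the second rule does so once $n\varepsilon^2\ge C_3(1+d/N)$.

*Lower bound in (b).* A two-point test gives $n^*\gtrsim\varepsilon^{-2}$, so assume $N\le d/2$. Use the Gaussian prior of Section A.3 with $\rho=\rho_-$. Reveal $v$ and the projection $u_\parallel$ of $u$ onto the span of $x_1,\dots,x_N$. These signals are independent of $u$, so $\mathbb E\|u_\parallel\|^2=N/d$.

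The reference likelihood depends on $u$ only through $u_\parallel$. Hence $u-u_\parallel$ remains uniform on a sphere of radius at most one in dimension $d-N$. Two independent such vectors $w,w'$ satisfy $\mathbb Ee^{\lambda\langle w,w'\rangle}\le e^{\lambda^2/(2(d-N))}$. Using $\mathrm{KL}\le\log(1+\chi^2)$ for this component,
$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le\frac{n\theta^2N}{2d}+\frac{(n\theta^2)^2}{2(d-N)}.$$
If $n\theta^2\le c\,d/N$, the right side is at most $c/2+o(1)$, because $d/N^2\asymp1/q$. For small $c$, Pinsker's inequality rules out the required error probabilities. ∎

### A.5 Proof of Theorem 3

Work with the prior of Section A.3 under (5). If $\nu\to0$, first give the chart additional reference pairs so that $\nu\to1/2$.

*Part (a).* Write $G=\sum_{i\ne i'}x_i^{*\top}Wx_{i'}^*$, where $W$ is a symmetric function of $\mathcal D$. Under $\mathbb P_0$ and given $\mathcal D$, this is a centered Gaussian quadratic form $\sum_j\lambda_j(\xi_j^2-1)$ with $\max|\lambda_j|=(n-1)\|W\|$. Let $v_{\mathcal D}=2\sum\lambda_j^2$ be its variance. Lemma A.2 gives
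$$\mathbb E_0v_{\mathcal D}\to1,\qquad\mathbb E_0G^4=3\,\mathbb E_0v_{\mathcal D}^2+48\,\mathbb E_0\sum\lambda_j^4\to3 .$$
Hence $v_{\mathcal D}\to1$ and $n\|W\|\to0$ in probability. By Lyapunov's theorem, the conditional law of $G$ given $\mathcal D$ tends to $\mathcal N(0,1)$ in probability.

Let $G^\perp$ be the same form with $W$ replaced by $(I-F)W(I-F)$. The two matrices differ by a matrix of bounded rank and norm at most $2\|W\|$. So $G-G^\perp\to0$ in probability.

Given $\mathcal D$, a feature chart $\varphi$ is independent of $G^\perp$ under $\mathbb P_0$. Since $\psi$ is bounded and Lipschitz,
$$\mathbb E_0[\varphi\psi(G)]=\mathbb E_0\varphi\cdot\mathbb E\psi(\xi)+o(1)\le\mathbb E_0\varphi+o(1).$$
By the first inequality in (7), with $\gamma$ arbitrary,
$$\mathbb E_1\varphi\le\mathbb E_0\varphi+o(1).\tag{12}$$
Take $\rho^2=(1-\delta)\min(1,1/\nu)$. Every window of length $O(n^*)$ then has $n\theta^2=O(\sqrt d)$. So (12) bounds its limiting power by $\alpha<1-\beta$, which proves (a).

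*Part (b).* Apply (12) to the chi-squared test based on $n\|F\bar x\|^2$. Its conditional power is strictly increasing in $n\theta^2\|Fu\|^2$. Therefore $n\theta^2\|Fu\|^2\to0$ in probability.

The power of a feature-plus-residual chart is unchanged if the component $\theta(I-F)u$ of the shift is rotated uniformly within $\ker F$. Deleting the component $\theta Fu$ then changes the law of the data by $o(1)$ in total variation. Given $\mathcal D$, what remains is a shift of length at most $\theta$ in a uniformly random direction of $\ker F$.

Its likelihood ratio increases with $\|(I-F)\bar x\|$, so the chi-squared test is most powerful. The power of that test is at most its power at length $\theta$, which is a concave function of the level. Averaging over $\mathcal D$ and using the normal limit of the chi-squared law, the chart has power at most $\Phi(\tau/\sqrt2-z_\alpha)+o(1)$.

Power $1-\beta$ thus requires $n\ge(1-o(1))\rho^2n_0$. Letting $\delta\downarrow0$ proves (b). ∎
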